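# A SHORT PROOF OF THE EPELMAN–FREUND COMPLEXITY BOUND FOR RESOLVING A CONIC LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm CLS of Epelman and Freund is an elementary method for the conic linear system

$$(\mathrm{FP}_d):\qquad b-Ax\in C_Y,\quad x\in C_X,$$

with data $d=(A,b)$. It returns either an $\epsilon$-solution or a certificate of infeasibility. Their main theorem bounds its iteration count in terms of Renegar's condition number $\mathcal C(d)$. It assumes that $\mathcal C(d)$ is finite, $C_X$ is regular with a known normalizing functional, the range space is Euclidean, and $b\notin C_Y$. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions, with smaller constants in the feasible case. The main step is a single convexity inequality: if the inner algorithm runs for a long time at one value of its parameter, then it converges linearly at half that value. We also show that, under the same assumptions, two classical update rules resolve the system with no parameter and without the $\ln\mathcal C(d)$ term in the bound.

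**AMS Subject Classification:** 90C05, 90C25, 90C60

**Keywords:** Conic Linear Systems, Condition Numbers, von Neumann's Algorithm

## 1 Introduction

This paper concerns the complexity of resolving the conic linear system

$$(\mathrm{FP}_d):\qquad b-Ax\in C_Y,\quad x\in C_X.$$

Here $C_X\subset X$ and $C_Y\subset Y$ are closed convex cones in normed spaces of dimensions $n$ and $m$. The data $d=(A,b)$ consist of a linear operator $A:X\to Y$ and a vector $b\in Y$. Given $\epsilon>0$, an *$\epsilon$-solution* is a point $x\in C_X$ with $\operatorname{dist}(b-Ax,C_Y)\le\epsilon$. To *resolve* the system is to produce either an $\epsilon$-solution or a solution of

$$(\mathrm{FA}_d):\qquad A^ts\in C_X^*,\quad s\in C_Y^*,\quad s^tb<0,$$

where $C^*$ is the cone dual to $C$. A solution of $(\mathrm{FA}_d)$ proves that $(\mathrm{FP}_d)$ is infeasible.

Complexity is measured by the condition number of Renegar [12]. Put $\|d\|=\max\{\|A\|,\|b\|\}$, where $\|A\|$ is the operator norm. Let $\rho(d)$ be the distance from $d$ to the boundary of the set of feasible data instances. The condition number is $\mathcal C(d)=\|d\|/\rho(d)$.

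Epelman and Freund [6] resolve $(\mathrm{FP}_d)$ by "algorithm CLS", which applies a generalized von Neumann algorithm (GVNA) to compact systems indexed by a parameter $\delta$. Their main result [6, Theorem 6.3] holds under the assumptions listed in Section 2, which include $\rho(d)>0$. It states that CLS needs at most

$$\left\lceil\left(\frac{21\,\mathcal C(d)}{\beta}\right)^2\left(\log_2\mathcal C(d)+\max\left\{1,\ln\frac{6\,\mathcal C(d)\|b\|}{\epsilon}\right\}\right)\right\rceil+8\tag{1}$$

iterations of GVNA if $(\mathrm{FP}_d)$ is feasible, and at most $2\lfloor\mathcal C(d)^2/\beta^2\rfloor$ if it is not. The constant $\beta$ depends only on $C_X$ and the norm of $X$. We reprove this result as Theorem 5.3.

The inner algorithm is well understood. Its sublinear rate goes back to Dantzig [4], and its linear rate to [6], [7]. For later treatments and extensions, see Beck and Teboulle [2] and Peña, Rodríguez and Soheili [11]. These rates concern a single compact system. The difficulty in (1) lies in the search over $\delta$, since the compact system becomes ill-posed at an unknown threshold $\bar\delta$.

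The proof in [6] handles this through the distance $R(\delta)$ to ill-posedness of the compact system. It shows that $R$ is concave below $\bar\delta$ and convex above it, and bounds $R$ on each side by a separate argument. It then relates $R(0)$ to $\rho(d)$ by two theorems of Freund and Vera [8], and treats four possible positions of $\delta$ relative to $\bar\delta$. We know of no other proof of the theorem. The later paper [7] treats the form $Ax=b,\ x\in C_X$ by a different outer scheme.

Our proof never locates the threshold. It uses one convex function $\varphi(\delta)$, which is bounded above by every residual norm that GVNA produces, and which forces linear convergence when it is negative. For a feasible system, $\varphi(0)\le-\rho(d)$. A long run at $\delta$ produces a small residual, so $\varphi(\delta)\le\rho(d)/3$. Convexity then gives $\varphi\le-\rho(d)/3$ on $[0,\delta/2]$, and the search ends in that round or the next.

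The paper is organized as follows. Section 2 fixes the assumptions and notation. Section 3 derives both rates of GVNA from one inequality. Section 4 establishes the properties of $\varphi$, and Section 5 proves the main theorem. Section 6, on which that proof does not depend, gives the variant without a parameter. Section 7 compares the argument with the original one.

## 2 Preliminaries, Assumptions, and Notation

We make the assumptions of [6] throughout.

**Assumption 1** *The cone $C_X$ is regular (pointed, with nonempty interior). A functional $\bar u$ of dual norm one is given such that $\bar u^tx\ge\beta\|x\|$ for all $x\in C_X$, where $0<\beta\le1$.*

In [6], $\beta$ is the largest constant for which such a functional exists, and is called the coefficient of linearity.

**Assumption 2** *The space $Y$ is Euclidean, and is identified with its dual.*

**Assumption 3** *$b\notin C_Y$ and $\rho(d)>0$.*

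Let $T_1$ be the cost of the *conic section problem*: find the minimum, and a minimizer, of a linear function over $\{p\in C_X\mid\bar u^tp=1\}$. Let $T_2$ be the cost of computing the Euclidean projection $\Pr[z]$ of a point $z$ onto $C_Y$.

We call $v=z-\Pr[z]$ the *residual* of $z$. The standard properties of projection onto a cone give

$$\|v\|=\operatorname{dist}(z,C_Y),\qquad -v\in C_Y^*,\qquad v^tz=\|v\|^2.$$

We abbreviate $\rho=\rho(d)$ and $\mathcal C=\mathcal C(d)$, and put

$$L=\frac{\|d\|}{\beta},\qquad K=\frac{L^2}{\rho^2}=\frac{\mathcal C^2}{\beta^2},\qquad \Lambda=\max\left\{1,\ln\frac{6\,\mathcal C\|b\|}{\epsilon}\right\}.$$

The feasible instance $(0,0)$ is the limit of the infeasible instances $(0,tb)$ as $t\downarrow0$. Hence $\rho\le\|d\|$, and so $\mathcal C\ge1$ and $K\ge1$. We need only one other property of $\rho$, which is immediate from its definition.

**Remark 2.1** *If $\|d'-d\|<\rho$, then $(\mathrm{FP}_{d'})$ is feasible if and only if $(\mathrm{FP}_d)$ is feasible.*

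## 3 The Generalized von Neumann Algorithm

For $0\le\delta\le1$, define the compact convex sets

$$S=\{(\mu,w)\mid\mu\ge0,\ w\in C_X,\ \mu+\bar u^tw=1\},\qquad Z_\delta=\{(\delta+\mu)b-Aw\mid(\mu,w)\in S\}.$$

Then $Z_\delta=\delta b+Z_0$. By Assumption 1, every point of $Z_\delta$ has norm at most $(1+\delta)L$.

Algorithm GVNA looks for a point of $Z_\delta$ close to $C_Y$. We state it in the form in which CLS calls it.

**Algorithm GVNA($\delta$)**

- *Data:* $(A,b,\epsilon)$, the parameter $\delta$, and the vector $\delta b$.
- *Initialization:* $(\mu,w)=(1,0)$.
- *Iteration $j$, $j\ge1$:*

  **Step 1** Let $v$ be the residual of $z=(\delta+\mu)b-Aw$. If $\|v\|\le\delta\epsilon$, stop and *accept*.

  **Step 2** Find $(\hat\mu,\hat w)\in S$ such that $a=(\delta+\hat\mu)b-A\hat w$ minimizes $v^ta$ over $Z_\delta$. If $v^ta>0$, stop and *reject*.

  **Step 3** Replace $(\mu,w)$ by $(1-\lambda)(\mu,w)+\lambda(\hat\mu,\hat w)$, where
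  $$\lambda=\frac{v^t(v-a)}{\|v-a\|^2}.\tag{2}$$

In Step 3 we have $v\ne0$ and $v^ta\le0$, so $0<\lambda\le1$. We also allow any other step size in $[0,1]$ whose new residual is no longer than the one given by (2). This covers both versions in [6]: exact line search, and the better of the two trial steps (2) and $1/j$. Our iteration counts include the iteration at which a run stops.

**Remark 3.1** *If Step 3 uses (2), or the better of (2) and $1/j$, then an iteration costs at most $T_1+3T_2+5m+n+3mn$ operations. As in [6], the last three terms count the multiplications in matrix and vector operations.*

Indeed, Step 2 compares $(1,0)$ with $(0,p)$, where $p$ solves the conic section problem for $-A^tv$. Computing $A^tv$, $Ap$, $v^tb$, $a^ta$ and the new $w$ takes $2mn+2m+n$ multiplications, and $v^ta$ follows from $v^tb$ and the optimal value. Each trial step takes one projection and $2m$ multiplications, which yield the next $z$, $v$ and $\|v\|^2$. The first iteration needs one more projection, and there $\|v\|^2=(1+\delta)v^tb$. Finally, $2mn+6m+n\le3mn+5m+n$.

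Let $Q$ be the set of unit vectors in $-C_Y^*$. It contains $v/\|v\|$ for every nonzero residual $v$, and so it is nonempty because $b\notin C_Y$. Define

$$\varphi(\delta)=\max_{q\in Q}\ \min_{z\in Z_\delta}q^tz=\max_{q\in Q}\Big(\delta\,q^tb+\min_{z\in Z_0}q^tz\Big).\tag{3}$$

The two rates below are those of [4] and [6].

**Lemma 3.1** *Let $v_j$ be the residual at iteration $j$ of GVNA($\delta$), and let $D=(1+\delta)L$.*

*(i) $\|v_j\|\le D/\sqrt j$.*

*(ii) If $\varphi(\delta)\le-\sigma$ for some $\sigma\ge0$, then the run never rejects, and*
$$\|v_j\|\le(1+\delta)\|b\|\exp\left(-\frac{(j-1)\sigma^2}{2D^2}\right).$$

**Proof:** Consider an iteration that reaches Step 3 with $v^ta\le-\sigma\|v\|$, where $\sigma\ge0$. Let $v'$ be the next residual, and let $\lambda$ be given by (2). Comparing $(1-\lambda)z+\lambda a$ with the point $(1-\lambda)\Pr[z]\in C_Y$ gives

$$\|v'\|^2\le\|(1-\lambda)v+\lambda a\|^2=\frac{\|v\|^2\|a\|^2-(v^ta)^2}{\|v-a\|^2}\le\|v\|^2\,\frac{\|a\|^2-\sigma^2}{\|a\|^2+\|v\|^2}.$$

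The last fraction increases with $\|a\|$, and $\|a\|\le D$. Hence

$$\|v'\|^2\le\|v\|^2\,\frac{D^2-\sigma^2}{D^2+\|v\|^2}.\tag{4}$$

We may always take $\sigma=0$ in (4). Then $\|v\|^2\le D^2/j$ implies $\|v'\|^2\le D^2/(j+1)$. Since $\|v_1\|\le(1+\delta)\|b\|\le D$, part (i) follows by induction.

In part (ii), taking $q=v/\|v\|$ in (3) shows that $v^ta\le-\sigma\|v\|$ at every Step 2. So the run never rejects, and (4) gives $\|v'\|^2\le\|v\|^2\exp(-\sigma^2/D^2)$. ∎

## 4 Properties of the Parameterized System

**Proposition 4.1** *The function $\varphi$ is convex. Moreover, $\varphi(\delta)\le\varphi(0)+\delta\|b\|$, and $\varphi(\delta)\le\operatorname{dist}(z,C_Y)$ for every $z\in Z_\delta$.*

**Proof:** By (3), $\varphi$ is a maximum of affine functions with slopes at most $\|b\|$. This gives the first two claims. The third holds because $q^tz\le q^t(z-\Pr[z])\le\operatorname{dist}(z,C_Y)$ for all $q\in Q$. ∎

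The next lemma brings in $\rho$. Its two inequalities are known from Freund and Vera [8], and rank-one perturbations are the standard tool for such results (see also Lewis [9]). A single perturbation proves both.

**Lemma 4.1** *(i) If $(\mathrm{FP}_d)$ is feasible, then $\varphi(0)\le-\rho$.*

*(ii) If $(\mathrm{FP}_d)$ is infeasible, then $\operatorname{dist}(z,C_Y)\ge\rho$ for all $z\in Z_0$.*

**Proof:** For $g\in Y$ let $d_g=(A-g\bar u^t,\ b+g)$, so that $\|d_g-d\|=\|g\|$. If $(\mu,w)\in S$ and $z=\mu b-Aw$, then

$$\mu(b+g)-(A-g\bar u^t)w=z+g.\tag{5}$$

(i) Let $q\in Q$ and $0\le\theta<\rho$, and take $g=\theta q$. By Remark 2.1, the instance $d_g$ has a solution $x$. Applying (5) to $(\mu,w)=(1,x)/(1+\bar u^tx)$ gives a point $z\in Z_0$ with $z+\theta q\in C_Y$. Hence $q^tz\le-\theta$. Since $q$ and $\theta$ were arbitrary, $\varphi(0)\le-\rho$.

(ii) Let $z=\mu b-Aw$ with $(\mu,w)\in S$. Points with $\mu>0$ are dense in $S$, so by continuity we may assume $\mu>0$. Take $g=\Pr[z]-z$. By (5), $w/\mu$ solves the instance $d_g$. Remark 2.1 then gives $\operatorname{dist}(z,C_Y)=\|g\|\ge\rho$. ∎

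## 5 Algorithm CLS and Its Complexity

Algorithm CLS of [6] combines algorithm FCLS, which seeks an $\epsilon$-solution, with algorithm ICLS, which seeks a solution of $(\mathrm{FA}_d)$. To run two procedures *in parallel* means to alternate single inner iterations between them, starting with the one named first.

### 5.1 Algorithm FCLS

**Algorithm FCLS**

- *Data:* $(A,b,\epsilon)$.
- *Round $i$, $i\ge0$:*

  **Step 1** Set $\delta=2^{-i}$. Run GVNA($\delta$) and GVNA($\delta/2$) in parallel until one of them stops.

  **Step 2** If that run rejected, go to round $i+1$. If it accepted at $(\mu,w)$, return $x=w/(\hat\delta+\mu)$, where $\hat\delta$ is its parameter.

The output is an $\epsilon$-solution, because $\operatorname{dist}(b-Ax,C_Y)=\|v\|/(\hat\delta+\mu)\le\epsilon$.

**Theorem 5.1** *Suppose that Assumptions 1–3 hold and $(\mathrm{FP}_d)$ is feasible. Then FCLS returns an $\epsilon$-solution within $72K\log_2\mathcal C+172K\Lambda$ iterations of GVNA.*

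**Proof:** If $\delta\le1/\mathcal C$, then $\varphi(\delta)\le-\rho+\delta\|b\|\le0$ by Proposition 4.1 and Lemma 4.1(i). By Lemma 3.1(ii), GVNA($\delta$) then never rejects. Hence only rounds $i\le\lceil\log_2\mathcal C\rceil$ can occur. So there are at most $\log_2\mathcal C+2$ rounds, and every parameter $\delta'$ that is used exceeds $1/(4\mathcal C)$. In particular,

$$\frac{(1+\delta')\|b\|}{\delta'\epsilon}\le\frac{5\,\mathcal C\|b\|}{\epsilon}\le\exp(\Lambda).\tag{6}$$

Call a round *long* if its first run, GVNA($\delta$), performs more than $36K$ iterations. Any other round costs at most $72K$ iterations in all.

In a long round, Lemma 3.1(i) shows that GVNA($\delta$) produces a residual of norm at most $2L/\sqrt{36K}=\rho/3$. Thus $\varphi(\delta)\le\rho/3$ by Proposition 4.1. Since $\varphi(0)\le-\rho$, convexity gives

$$\varphi(t\delta)\le\frac{t\rho}{3}-(1-t)\rho\le-\frac{\rho}{3}\qquad\text{for }0\le t\le\tfrac12.\tag{7}$$

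Now consider any run of FCLS with parameter $\delta'\le\delta/2$. Lemma 3.1(ii) applies to it with $\sigma=\rho/3$ and $D\le3L/2$. So the run never rejects, and by (6) its residuals satisfy

$$\frac{\|v_j\|}{\delta'\epsilon}\le\exp\left(\Lambda-\frac{2(j-1)}{81K}\right).$$

Unless it is interrupted, it therefore accepts within $1+\lceil81K\Lambda/2\rceil\le43K\Lambda$ iterations.

This applies to the second run of the long round, and to both runs of the next round if there is one. Each of these rounds thus costs at most $86K\Lambda$ iterations, and no further round occurs.

Consequently only the last two rounds can be long. They cost at most $86K\Lambda$ iterations each. The other rounds number at most $\log_2\mathcal C$ and cost at most $72K$ iterations each. ∎

### 5.2 Algorithm ICLS

**Algorithm ICLS**

- *Data:* $(A,b)$.
- **Step 1** Run GVNA($0$). If it rejects, return $s=-v$. If it accepts, stop without output.

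Any output solves $(\mathrm{FA}_d)$. Indeed, $s\in C_Y^*$, and rejection means that $s^tz<0$ for all $z\in Z_0$. Taking $z=b$ gives $s^tb<0$. Taking $z=-Ap$, with $p\in C_X$ and $\bar u^tp=1$, gives $A^ts\in C_X^*$.

**Theorem 5.2** *Suppose that Assumptions 1–3 hold and $(\mathrm{FP}_d)$ is infeasible. Then ICLS returns a solution of $(\mathrm{FA}_d)$ within $\lfloor K\rfloor$ iterations of GVNA.*

**Proof:** If iteration $j$ is reached, Lemmas 4.1(ii) and 3.1(i) give $\rho\le\|v_j\|\le L/\sqrt j$. Hence $j\le K$. The run cannot accept, because $v_j\ne0$. ∎

### 5.3 Algorithm CLS

**Algorithm CLS**

- *Data:* $(A,b,\epsilon)$.
- **Step 1** Run FCLS and ICLS in parallel until one of them stops. If it has an output, return that output.
- **Step 2** Otherwise, continue FCLS alone and return its output.

We can now prove the theorem of Epelman and Freund.

**Theorem 5.3** *Suppose that Assumptions 1–3 hold and $\epsilon>0$. Then CLS returns an $\epsilon$-solution of $(\mathrm{FP}_d)$ or a solution of $(\mathrm{FA}_d)$. If $(\mathrm{FP}_d)$ is feasible, the number of iterations of GVNA is at most*

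$$\frac{\mathcal C(d)^2}{\beta^2}\left(144\log_2\mathcal C(d)+344\max\left\{1,\ln\frac{6\,\mathcal C(d)\|b\|}{\epsilon}\right\}\right),\tag{8}$$

*and hence at most (1). If $(\mathrm{FP}_d)$ is infeasible, it is at most*

$$2\left\lfloor\frac{\mathcal C(d)^2}{\beta^2}\right\rfloor.$$

*With either closed-form step rule of Remark 3.1, each iteration costs at most $T_1+3T_2+5m+n+3mn$ operations.*

**Proof:** We have checked that every output of FCLS or ICLS is correct. Running the two in parallel at most doubles the bounds of Theorems 5.1 and 5.2. The bound (8) is at most (1) because $144<344<21^2$. The cost of an iteration is given by Remark 3.1. ∎

## 6 A Variant Without the Parameter

The parameter $\delta$ serves to keep the denominator of $x=w/(\delta+\mu)$ away from zero. If we are free to change the algorithm, we can instead add to $(\mu,w)$ rather than average, so that $\mu$ never falls below $1$. Lemma 4.1 is then the only lemma needed.

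The idea of starting a coordinate at $1$ and only increasing it is taken from Dadush, Végh and Zambelli [3], who use it for the system $Ax=0,\ x>0$. Rule (R) below is their update, which comes from Dunagan and Vempala [5] and is a relaxation step in the sense of Agmon [1]. Rule (P) is the perceptron update, and its analysis follows Novikoff [10].

**Algorithm ADD**

- *Data:* $(A,b,\epsilon)$ and one of the rules (R), (P).
- *Initialization:* $(\mu,w)=(1,0)$.
- *Iteration $j$, $j\ge1$:*

  **Step 1** Let $v$ be the residual of $z=\mu b-Aw$. If $\|v\|\le\epsilon\mu$, return $x=w/\mu$.

  **Step 2** Find $(\hat\mu,\hat w)\in S$ such that $a=\hat\mu b-A\hat w$ minimizes $v^ta$ over $Z_0$. If $v^ta>0$, return $s=-v$.

  **Step 3** Add $t(\hat\mu,\hat w)$ to $(\mu,w)$. Under rule (R), $t=-v^ta/\|a\|^2$, with $t=0$ if $a=0$. Under rule (P), $t=1$.

An iteration uses one conic section problem, one projection, two matrix-vector products and $O(m+n)$ further operations.

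**Theorem 6.1** *Suppose that Assumptions 1–3 hold and $\epsilon>0$. Run ADD with rule (R) and ADD with rule (P) in parallel until one of them returns. This resolves $(\mathrm{FP}_d)$. The total number of iterations is at most*

$$2+2\left\lceil\frac{2\,\mathcal C(d)^2}{\beta^2}\max\left\{0,\ln\frac{\|b\|}{\epsilon}\right\}\right\rceil$$

*if $(\mathrm{FP}_d)$ is feasible, and at most $2\lfloor\mathcal C(d)^2/\beta^2\rfloor$ if it is not.*

**Proof:** Since $t\ge0$, we always have $\mu\ge1$ and $w\in C_X$. Both kinds of output are correct, as in Section 5. The first residual has norm at most $\|b\|\le L$. Comparing $z+ta$ with $\Pr[z]$ shows that the next residual $v'$ satisfies

$$\|v'\|^2\le\|v+ta\|^2=\|v\|^2+2t\,v^ta+t^2\|a\|^2.\tag{9}$$

Suppose that the system is feasible. Then $v^ta\le-\rho\|v\|$ by Lemma 4.1(i). Under rule (R), (9) gives

$$\|v'\|^2\le\|v\|^2-\frac{(v^ta)^2}{\|a\|^2}\le\left(1-\frac1K\right)\|v\|^2.$$

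Hence $\|v_j\|\le\epsilon\le\epsilon\mu$ as soon as $j-1\ge2K\ln(\|b\|/\epsilon)$.

Suppose that the system is infeasible. Under rule (P), (9) gives $\|v_j\|^2\le jL^2$. At iteration $j$ we also have $(\mu,w)/j\in S$, so $\|v_j\|\ge j\rho$ by Lemma 4.1(ii). Hence $j\le K$.

Running the two rules in parallel at most doubles these counts. ∎

## 7 Discussion

**Comparison with the original proof.** The function $\varphi$ is a signed counterpart of the distance $R(\delta)$ used in [6]. Keeping the sign makes it a maximum of affine functions, so its convexity needs no argument. Inequality (7) replaces the threshold $\bar\delta$, the concavity, convexity and supporting hyperplane arguments for $R$, and the four cases in the analysis of FCLS. It does not require knowing whether $Z_\delta$ meets $C_Y$, because the length of the run supplies the needed information. No separation theorem or theorem of the alternative is invoked, and the two facts needed about $\rho(d)$ follow from identity (5).

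**What is retained.** Algorithms GVNA, FCLS, ICLS and CLS are due to Epelman and Freund, as is the device of running $\delta$ and $\delta/2$ together. The one-step calculation in Lemma 3.1 is their inequality (41). They use it for the linear rate, and obtain the sublinear rate from a second step size. Reading both rates from (4) shows that the step (2) alone is enough.

**Dependence on the condition number.** Theorem 6.1 shows that the $\ln\mathcal C(d)$ terms in (1) can be avoided with iterations of the same kind. All the bounds here remain quadratic in $\mathcal C(d)/\beta$. Like the theorem of [6], they say nothing about instances with $\rho(d)=0$.

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392, 1954.

[2] A. Beck and M. Teboulle. A conditional gradient method with linear rate of convergence for solving convex linear systems. *Mathematical Methods of Operations Research*, 59:235–247, 2004.

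[3] D. Dadush, L. A. Végh, and G. Zambelli. Rescaling algorithms for conic feasibility. *Mathematics of Operations Research*, 45(2):732–754, 2020. arXiv:1611.06427.

[4] G. B. Dantzig. An $\epsilon$-precise feasible solution to a linear program with a convexity constraint in $1/\epsilon^2$ iterations independent of problem size. Technical Report, Stanford University, 1992.

[5] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114(1):101–114, 2008.

[6] M. Epelman and R. M. Freund. Condition number complexity of an elementary algorithm for resolving a conic linear system. Working Paper 3942-97, Sloan School of Management, Massachusetts Institute of Technology, 1997.

[7] M. Epelman and R. M. Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. *Mathematical Programming*, 88(3):451–485, 2000.

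[8] R. M. Freund and J. R. Vera. Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system. *Mathematical Programming*, 86:225–260, 1999.

[9] A. S. Lewis. Ill-conditioned convex processes and conic linear systems. *Mathematics of Operations Research*, 24(4):829–834, 1999.

[10] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

[11] J. Peña, D. Rodríguez, and N. Soheili. On the von Neumann and Frank–Wolfe algorithms with away steps. *SIAM Journal on Optimization*, 26(1):499–512, 2016. arXiv:1507.04073.

[12] J. Renegar. Linear programming, complexity theory, and elementary functional analysis. *Mathematical Programming*, 70(3):279–351, 1995.
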